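# The onset of folding in variational autoencoders on Gaussian data: exact threshold and essential singularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A variational autoencoder (VAE) with fewer latent coordinates than data factors must discard the excess factors or fold them into coordinates that are already in use. A recent analysis estimated that a Gaussian factor begins to fold at dimensionless strength $A_c\approx1.09$. Here we determine the onset of folding for Gaussian data by optimizing the population loss over all encoders with Gaussian posteriors and all decoders. The decoder variance, the dimensions and the strengths of the retained factors are fixed, and every latent coordinate is active. The threshold is exactly $A_c=1/2$. At $A_c=(1+\varepsilon)/2$, as $\varepsilon\downarrow0$, the largest gain over the linear VAE is $\varepsilon^{(3+o(1))/(2\varepsilon)}$ for the standard prior and $\varepsilon^{(1+o(1))/(2\varepsilon)}$ for a learned prior, whereas one spare coordinate would gain about $\varepsilon^2/4$. Folding therefore begins through a transition of infinite order. Explicit models that encode only rare, extreme values of the excess factor attain both exponents. A rigidity inequality for the occupied coordinates shows that no other model improves them, even with full posterior covariances.

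## 1. Introduction

Variational autoencoders describe observations through a few continuous latent coordinates [1]. Scientific applications often use two, so that the latent map can be inspected, although the data vary in more ways. A linear VAE keeps the strongest principal components and discards the rest. A nonlinear VAE can also make one coordinate carry several factors.

Kalinin [2, Sections 4.4 and S3.5] analyzed this folding by comparing unfolded, wrinkled and serpentine encodings. The control parameter is the strength $A_c=w_c^2/(2\beta\sigma_x^2)$ of the excess factor, where $w_c^2$ is its variance, $\beta$ is the KL weight and $\sigma_x^2$ is the decoder variance. For uniform factors, numerical optimization found wrinkles near $A_c=0.7$ and a serpentine near $A_c=1$. For Gaussian factors, two equal strands gave the estimate $A_c=(\pi/2)\ln2\approx1.09$. These comparisons leave open how early folding can begin and how much it can gain.

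We answer both questions near the onset for Gaussian data. The first useful fold is a small island for extreme observations. It appears as soon as a spare coordinate would be worth activating, but its gain is smaller than every power of the distance from the threshold. The main part of the work is a matching lower bound on the loss of every model.

Section 2 reviews earlier results and defines the model. Section 3 gives the threshold, the exponents and the form of the first folded state. Section 4 treats bounded decoders and a uniform excess factor, and Section 5 concludes. Complete proofs are in the Supplementary Information.

## 2. Model, definitions and an exact identity

### 2.1 Earlier results on the linear solution and on low-rate coding

Linear VAEs reproduce probabilistic principal component analysis [3–5]. Stability analyses describe when an unused coordinate becomes active [6, 7]. The VAE loss is also bounded below by a rate–distortion objective [8]. Reverse water-filling [9] therefore shows that, for Gaussian data, the linear solution is globally optimal when no discarded factor has strength above $1/2$. Above that strength, the same argument only limits the gain to order $\varepsilon^2$.

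Our constructions use an idea from low-resolution quantization. Marco and Neuhoff [10] showed that a binary quantizer with a distant threshold attains the zero-rate slope of the Gaussian rate–distortion function. With a learned prior, the location of the threshold is essentially a consequence of their result. A singularity of the same functional form as ours, also produced by sparse signals, occurs in the data-processing inequality of Calmon, Polyanskiy and Wu [11]. Neither result limits what a VAE can gain by deforming coordinates that are already active.

The closest precursor of our rigidity inequality is due to Shekhovtsov, Schlesinger and Flach [12]. Building on Arnold and Strauss [13], they showed that a Gaussian VAE with an exactly tight variational bound is linear. Their approximate version assumes finite spaces and posteriors bounded away from zero. We use the same log-bilinear structure, but need an estimate that is linear in the excess loss and holds for arbitrarily narrow posteriors.

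### 2.2 Objective and linear solution

The latent dimension is $d\ge1$, and the data are Gaussian in $d+m$ dimensions, with $m\ge1$. Write the standardized principal components as $x=(a,b)\in\mathbb R^d\times\mathbb R^m$. Their density is the standard Gaussian, denoted by $\gamma$ in any dimension.

We measure variances in units of $\beta\sigma_x^2$, so each variance is twice the corresponding strength. The retained factors $a$ have variances $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>1$. The excess factors $b$ have positive variances $\Lambda'=\mathrm{diag}(\lambda'_1,\dots,\lambda'_m)$, of which the largest is

$$\lambda_1'=2A_c=1+\varepsilon\le\lambda_d. \tag{1}$$

A *model* consists of a prior density $p$, a measurable encoder $x\mapsto q_x=\mathcal N(\mu(x),\Sigma(x))$ on $\mathbb R^d$, and a measurable decoder $z\mapsto(g(z),f(z))$. With $|v|_\Lambda^2=v^\top\Lambda v$, the objective of [2] is

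$$\mathcal L=\mathbb E\Big[\mathrm{KL}(q_x\|p)+\tfrac12|a-g(z)|_\Lambda^2+\tfrac12|b-f(z)|_{\Lambda'}^2\Big]. \tag{2}$$

Expectations are taken under $Q(x,z)=\gamma(x)q_x(z)$ unless indicated otherwise.

Put $\Gamma=(I-\Lambda^{-1})^{1/2}$. The linear solution has $p=\gamma$, $q_x=\mathcal N(\Gamma a,\Lambda^{-1})$, $g(z)=\Gamma z$ and $f=0$. Its loss is

$$\mathcal L_{\rm lin}=\tfrac12\big(d+\ln\det\Lambda+\operatorname{tr}\Lambda'\big). \tag{3}$$

The folding gain is $G=\mathcal L_{\rm lin}-\inf\mathcal L$. We set $\kappa=3$ when the prior is fixed at $p=\gamma$, and $\kappa=1$ when the infimum also runs over all priors. Throughout, the positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $d$, $m$ and $\Lambda$.

### 2.3 Comparison with the critical model

Associate with a model the joint density and divergence

$$M(x,z)=p(z)\,\mathcal N(a;g(z),\Lambda^{-1})\,\mathcal N(b;f(z),I),\qquad \Delta=\mathrm{KL}(Q\|M). \tag{4}$$

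Expanding the logarithm in $\Delta$ gives

$$\mathcal L-\mathcal L_{\rm lin}=\Delta-\tfrac12\sum_j(\lambda_j'-1)\big[1-\mathbb E(b_j-f_j)^2\big]. \tag{5}$$

Thus $\Delta$ is the excess loss that the model would have at the critical point $\Lambda'=I$. The optimal decoder has $f=\mathbb E[b\mid z]$, and each bracket then equals $\mathbb Ef_j^2$. For this decoder,

$$\mathcal L_{\rm lin}-\mathcal L\le\tfrac{\varepsilon}{2}V-\Delta,\qquad V=\mathbb E|f|^2\le m. \tag{6}$$

The problem is to find how much explained variance $V$ is possible at a given cost $\Delta$.

## 3. The onset of folding

### 3.1 Threshold and essential singularity

**Result T1.** *In the setting of Section 2.2, with either diagonal or full posterior covariances, $G=0$ for $\varepsilon\le0$ and $G>0$ for $\varepsilon>0$. As $\varepsilon\downarrow0$ with $d$, $m$ and $\Lambda$ fixed,*

$$\ln G=-\frac{\kappa}{2\varepsilon}\Big[\ln\frac1\varepsilon+O\Big(\ln\ln\frac1\varepsilon\Big)\Big]. \tag{7}$$

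The threshold $A_c=1/2$ is less than half the two-strand estimate of [2]. Neither the threshold nor the exponent depends on the dimensions or on the retained variances. For comparison, an additional linear coordinate would lower the loss by $[\varepsilon-\ln(1+\varepsilon)]/2\sim\varepsilon^2/4$. Withholding that coordinate leaves the threshold in place but changes the transition from second order to infinite order.

### 3.2 Rare values as latent islands

To attain (7), we treat the observations with $b_1>T$ as a rare class of frequency $\pi_T$, and decode their first excess factor as $T$. For $\varepsilon>0$ and $T\ge3$, Section S2 obtains

$$G\ge\pi_T\Big[\tfrac12\varepsilon T^2-\kappa\ln T-\ln\ln T-C\Big]. \tag{8}$$

Each rare observation saves about $(1+\varepsilon)T^2/2$ in reconstruction. Identifying it costs $\ln(1/\pi_T)=T^2/2+\ln T+O(1)$. A learned prior can place the rare class far from all other data, which accounts for $\kappa=1$. With the standard prior, common observations also fall on the island and pay a penalty of order $T^2$. Shrinking the island by a factor $T^2$ controls that penalty and costs a further $2\ln T$, giving $\kappa=3$.

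### 3.3 The cost of reusing an occupied coordinate

A different model might wrinkle the means, store information in the covariances, or move the common observations away from the island. The next result limits all of these possibilities.

**Result T2.** *Every model of finite loss satisfies*

$$\mathbb E\min(|f|^2,1)\le C\Delta. \tag{9}$$

*If $y\ge C$ and $\Delta\le e^{-y}$, it also satisfies*

$$Q(|f|\ge y)\le\Big(1+C\,\frac{\ln\ln y}{\ln y}\Big)\frac{\Delta}{\kappa\ln y}, \tag{10}$$

*with $\kappa=1$ for any prior and $\kappa=3$ for the standard prior.*

Inequality (9) expresses the rigidity of the occupied coordinates. It fails when there is a spare coordinate, because a weak linear encoding then has $\Delta$ of order $V^2$. In the proof, changing $b$ changes the log-posterior by a quadratic polynomial in $z$. This polynomial must be almost the same for neighboring values of $a$, and must have almost zero mean under each of their posteriors. Since $a$ moves the posterior in every latent direction, the polynomial must almost vanish.

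### 3.4 Form of the first folded state

**Result T3.** *For small $\varepsilon>0$, let a model with $f=\mathbb E[b\mid z]$ have lower loss than the linear solution. Then $V\le\varepsilon^{(\kappa-o(1))/(2\varepsilon)}$, uniformly over such models, and for every $y\ge1$,*

$$\mathbb E\big[|f|^2;\,|f|\le y\big]\le C\varepsilon y^2\,V. \tag{11}$$

Outputs of size $o(\varepsilon^{-1/2})$ thus account for a vanishing share of the explained variance. At the same time, $Q(|f|\ge1)\le V$ is exponentially small. Every useful fold near the threshold therefore relies on rare, large outputs, and no wrinkle or serpentine of bounded amplitude lowers the loss there.

## 4. Changing the decoder range or the tails

Because the onset depends on extreme observations, removing access to them delays it.

**Result T4.** *Let $m=1$.*

*(a) If the decoder is restricted to $|f|\le Y$, the infimum of the strengths at which some model beats the linear solution is*

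$$A_c^*(Y)=\frac12+(\kappa+o(1))\frac{\ln Y}{Y^2},\qquad Y\to\infty. \tag{12}$$

*(b) Let $b$ instead be uniform on $[-\sqrt3,\sqrt3]$ and independent of the Gaussian factors $a$. There is $\varepsilon_0=\varepsilon_0(\Lambda)>0$ such that the linear solution is globally optimal for all $\varepsilon\le\varepsilon_0$, even with a learned prior.*

Part (b) agrees qualitatively with the later onset found numerically in [2], although the retained factor there is also uniform.

## 5. Conclusions

For Gaussian data with every latent coordinate active, nonlinear VAEs improve on the linear solution exactly when a discarded variance exceeds $\beta\sigma_x^2$. Near that point the improvement is exponentially small, and learning the prior divides its exponent by three. The folding and rare-state islands studied separately in [2] are thus the same phenomenon at the onset.

This matters for interpreting latent maps. An island can be favored by the objective even when the data form a single Gaussian population, so it need not indicate a distinct physical state.

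The results concern the population loss at fixed decoder variance. They do not show that training finds these islands. The error term in (7) is not claimed to be uniform as the dimensions grow, as $\lambda_d\downarrow1$ or as $\lambda_1\to\infty$, and we do not determine the optimal fold far above the threshold.

## Supplementary Information

### S1 Identities and elementary estimates

**Midpoint identity.** Consider a model of finite loss. After a change on a null set, all its posteriors are nondegenerate. Put $K=\Lambda-I\succ0$ and define $\psi_x\ge0$ by

$$\psi_x(z)^2=\frac{M(x,z)}{\gamma(x)}=p(z)\sqrt{\det\Lambda}\,\exp\Big(a^\top\Lambda g-\tfrac12|g|_\Lambda^2-\tfrac12|a|_K^2+b\cdot f-\tfrac12|f|^2\Big). \tag{S1}$$

Norms $\|\cdot\|_1$, $\|\cdot\|_2$ and inner products refer to Lebesgue measure in $z$. Let $\omega(x)=\|\sqrt{q_x}-\psi_x\|_2$. Squared Hellinger distance is at most KL divergence, so

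$$\mathbb E\,\omega(x)^2=\iint(\sqrt Q-\sqrt M)^2\le\Delta. \tag{S2}$$

Apart from $-|a|_K^2/2$, the exponent in (S1) is affine in $x$. Hence

$$\psi_x\psi_{x'}=e^{-|a-a'|_K^2/8}\,\psi_{(x+x')/2}^2. \tag{S3}$$

If $\omega\le\eta\le1$ at $x$ and $x'$, Cauchy–Schwarz gives $\|\sqrt{q_xq_{x'}}-\psi_x\psi_{x'}\|_1\le3\eta$. If $\omega\le\eta$ also at the midpoint, integrating (S3) gives

$$\langle\sqrt{q_x},\sqrt{q_{x'}}\rangle=e^{-|a-a'|_K^2/8}+O(\eta). \tag{S4}$$

The function $\omega$ and relations (S2)–(S4) are unchanged by affine changes of latent coordinates.

**Change of measure.** The variational inequality $\mathbb E_QH\le\Delta+\ln\mathbb E_Me^H$, applied to $H=t\mathbf 1_S$ with $t>0$, gives

$$t\,Q(S)\le\Delta+e^tM(S). \tag{S5}$$

**Compact families of Gaussians.** For $q=\mathcal N(\mu,\Sigma)$,

$$\big\langle\sqrt q,\sqrt{\mathcal N(\nu,I)}\big\rangle=\frac{(\det\Sigma)^{1/4}}{\det((\Sigma+I)/2)^{1/2}}\exp\Big[-\tfrac14(\mu-\nu)^\top(\Sigma+I)^{-1}(\mu-\nu)\Big]. \tag{S6}$$

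Consequently, the Gaussians with $\langle\sqrt q,\sqrt\gamma\rangle\ge c$ form a compact family of nondegenerate Gaussians.

Fix a norm $\|\cdot\|$ on polynomials in $z$ of degree at most two. If $P$ and $P'$ lie in a bounded set of such polynomials, their exponentials are bounded below on the unit ball. Equivalence of norms then gives

$$\|P-P'\|\le C\|e^P-e^{P'}\|_1. \tag{S7}$$

On a compact family of Gaussians we also have

$$\|\ln q-\ln q'\|\le C\|\sqrt q-\sqrt{q'}\|_2,\qquad \mathrm{KL}(q\|q')\le C\|\ln q-\ln q'\|^2. \tag{S8}$$

The first bound follows from (S7). The second holds because the divergence is smooth and vanishes to second order at $q=q'$.

### S2 Island constructions

Let $\varepsilon>0$, $T\ge3$, $\lambda=1+\varepsilon$ and $\pi_T=\mathbb P(b_1>T)$. In both constructions $f_j=0$ for $j>1$, and observations with $b_1\le T$ keep their linear posterior. All covariances are diagonal.

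**Standard prior.** Put $\delta=\pi_T/T^2$ and $s=\delta/\ln T$. Keep $g(z)=\Gamma z$ and set $f_1(z)=T\mathbf 1\{|z_1|\le\delta\}$. Encode observations with $b_1>T$ by $\mathcal N(0,\mathrm{diag}(s^2,1,\dots,1))$.

For common observations, $z$ is standard Gaussian and independent of $b$. It falls on the island with probability at most $\delta$. Their total extra loss is therefore at most

$$\tfrac\lambda2\,\delta\;\mathbb E[T^2-2Tb_1;\,b_1\le T]\le\lambda T^2\delta\le C\pi_T.$$

A rare observation has KL cost at most $\ln(1/s)$ and average reconstruction cost for $a$ at most $\operatorname{tr}\Lambda$. Both costs were nonnegative in the linear model. Its saving on $b_1$ is at least

$$\tfrac\lambda2T^2\big(1-2e^{-(\ln T)^2/2}\big)\ge\tfrac\lambda2T^2-C.$$

Since $\ln(1/s)=T^2/2+3\ln T+\ln\ln T+O(1)$, this proves (8) for $\kappa=3$.

**Learned prior.** Let $\mathbf e_i$ denote the coordinate vectors. Take $p=(1-\pi_T)\mathcal N(0,I)+\pi_T\mathcal N(L\mathbf e_1,I)$, and translate the linear posteriors of rare observations by $L\mathbf e_1$. Decode $(g,f_1)=(\Gamma z,0)$ for $z_1\le L/2$, and $(\Gamma(z-L\mathbf e_1),T)$ otherwise.

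Bounding $p$ below by the appropriate component shows that the extra KL cost is at most the binary entropy of $\pi_T$. This is at most $\pi_T[\ln(1/\pi_T)+1]$. As $L\to\infty$, crossings of $z_1=L/2$ contribute a vanishing loss, and the limiting reconstruction saving is at least $\pi_T\lambda T^2/2$. This proves (8) for $\kappa=1$.

**Choice of $T$.** For any $\varepsilon>0$, the bracket in (8) is positive for large $T$, so $G>0$. For small $\varepsilon$, take

$$T^2=\frac\kappa\varepsilon\Big(\ln\frac1\varepsilon+4\ln\ln\frac1\varepsilon\Big).$$

The bracket is then $(3\kappa/2-1)\ln\ln(1/\varepsilon)+O(1)\ge1$. Hence $G\ge\pi_T$, which is the lower bound on $G$ in (7).

### S3 Rigidity of the occupied coordinates

#### S3.1 Posteriors on a small grid

Let $J=\{0,1,2,3,4\}^d$. Given $(a,b)$ and a diagonal matrix $\sigma$ of signs, put $x_j=(a+\sigma j,b)$ for $j\in J$. Abbreviate $q_j=q_{x_j}$ and $\psi_j=\psi_{x_j}$. Primes denote the same objects with $b$ replaced by $b'$.

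**Lemma S1.** *There is $\eta_0=\eta_0(\Lambda)>0$ with the following property. Suppose $\omega\le\eta\le\eta_0$ at all $x_j$ and their pairwise midpoints. Choose affine latent coordinates in which $q_0=\mathcal N(0,I)$.*

*(a) There is a $d\times d$ matrix $W$ with $W^\top W=K$ such that each $q_j$ has mean $Wj+O(\eta^{1/4})$ and covariance $I+O(\eta^{1/4})$.*

*(b) If also $\omega\le\eta$ at all $x_j'$ and $(x_j+x_j')/2$, then $\|\sqrt{q_0}-\sqrt{q_0'}\|_2\le C\eta$.*

*Proof.* (a) By (S4) and (S6), the $q_j$ lie in a fixed compact family. Put $P_j=\ln q_j+|j|_K^2/2$. By (S3), the function $e^{(|j|_K^2+|k|_K^2)/4}\psi_j\psi_k$ depends only on $j+k$. It is within $O(\eta)$ of $e^{(P_j+P_k)/2}$ in $L^1$. Inequality (S7) therefore gives $P_{j+\mathbf e_i}+P_0=P_j+P_{\mathbf e_i}+O(\eta)$ whenever the indices lie in $J$. By induction,

$$P_j=P_0+\sum_ij_iR_i+O(\eta),\qquad R_i=P_{\mathbf e_i}-P_0=\tfrac12z^\top B_iz+v_i\cdot z+c_i,$$

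with bounded coefficients and symmetric $B_i$.

For $t\in[0,4]^d$, the polynomial $P_0+\sum_it_iR_i$ is within $O(\eta)$ of a convex combination of the $P_j$. Its normalized exponential is thus a Gaussian in a fixed compact family. Define

$$\Phi(t)=\ln\int\exp\Big(P_0+\sum_it_iR_i\Big)dz.$$

Each $q_j$ integrates to one, so $\Phi(j)=|j|_K^2/2+O(\eta)$ on $J$. The fourth difference of $\Phi$ along axis $i$ is therefore $O(\eta)$. By the mean value theorem, it equals $\partial_i^4\Phi$ at some point. That derivative is the fourth cumulant of $R_i$ under a Gaussian from the compact family.

For standard Gaussian $\xi$, the fourth cumulant of $\frac12\xi^\top B\xi+v\cdot\xi$ is $3\operatorname{tr}B^4+12|Bv|^2$. After whitening, the derivative is thus at least $c\|B_i\|^4$, and $B_i=O(\eta^{1/4})$.

Let $\widetilde W$ have columns $v_i$. Then $q_j$ has mean $\widetilde Wj+O(\eta^{1/4})$ and covariance $I+O(\eta^{1/4})$. Moreover,

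$$\Phi(t)=\tfrac12|\widetilde Wt|^2+\sum_ic_it_i+O(\eta^{1/4}).$$

Second differences give $\widetilde W^\top\widetilde W=K+O(\eta^{1/4})$. Since $K\succ0$, the matrix $W=\widetilde W(\widetilde W^\top\widetilde W)^{-1/2}K^{1/2}$ is within $O(\eta^{1/4})$ of $\widetilde W$ and has the required properties.

(b) By (S4), $\|\sqrt{q_j}-\sqrt{q_j'}\|_2^2=O(\eta)$. The $q_j'$ therefore also lie in a compact family. By (S8), the polynomials $D_j=\ln q_j'-\ln q_j$ satisfy

$$\mathbb E_{q_j}D_j=-\mathrm{KL}(q_j\|q_j')=O(\eta).$$

Identity (S3) gives $\psi_j'\psi_0=\psi_j\psi_0'$, so (S7) gives $D_j=D_0+O(\eta)$. Thus $\mathbb E_{q_j}D_0=O(\eta)$ for every $j\in J$.

For any polynomial $D$ of degree at most two,

$$\mathbb E_{\mathcal N(Wj,I)}D=D(Wj)+\tfrac12\operatorname{tr}\nabla^2D.$$

Because $W$ is invertible, these values vanish for all $j\in J$ only if $D=0$. Their largest modulus is therefore at least $c\|D\|$, uniformly over the compact set $W^\top W=K$. By (a), replacing $\mathcal N(Wj,I)$ with $q_j$ changes each value by $O(\eta^{1/4})\|D\|$. For small $\eta_0$ we conclude that $\|D_0\|=O(\eta)$. Finally, (S8) gives $\|\sqrt{q_0}-\sqrt{q_0'}\|_2^2\le\mathrm{KL}(q_0\|q_0')=O(\eta^2)$. ∎

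#### S3.2 Proof of inequality (9)

Let $b'$ be an independent copy of $b$, and put $h=\|\sqrt{q_{a,b}}-\sqrt{q_{a,b'}}\|_2$. Point the grid toward the origin by taking $\sigma_{ii}=-\operatorname{sign}a_i$. Let $\eta$ be the maximum of $\omega$ over the finitely many points in Lemma S1. Then $h\le C\eta$, by the lemma if $\eta\le\eta_0$ and by $h\le\sqrt2$ otherwise.

Each of these points has first component $a+\sigma t$ for a fixed $t\in[0,4]^d$. In one coordinate, the event $a_i>0$ contributes the density $\gamma(s+t_i)\mathbf 1\{s>-t_i\}\le e^8\gamma(s)$, and the event $a_i<0$ is symmetric. The second component is $b$, $b'$ or $(b+b')/2$. It is independent of the first and has density at most $2^{m/2}\gamma$. Each point therefore has density at most $C\gamma$, and (S2) gives

$$\mathbb Eh^2\le C\Delta. \tag{S9}$$

Gaussian integration of (S1), followed by the triangle inequality, yields

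$$2\int p\,\big(1-e^{-|f|^2/4}\big)dz=\mathbb E\|\psi_{a,b}-\psi_{a,b'}\|_2^2\le6\Delta+3\,\mathbb Eh^2\le C\Delta. \tag{S10}$$

Thus $\mathbb E_M\min(|f|^2,1)\le C\Delta$. Since $Q\le2M+2(\sqrt Q-\sqrt M)^2$, inequality (9) follows. ∎

### S4 Large decoder outputs

#### S4.1 Common observations cover the standard prior

The next lemma shows that a model with small $\Delta$ cannot clear a region for an island. It is the only step in the lower bound on the loss that uses the standard prior.

**Lemma S2.** *If $p=\gamma$ and $\Delta>0$ is sufficiently small, every measurable $F\subset\mathbb R^d$ satisfies*

$$p(F)\le C\,Q(|b|\le1,\ z\in F)+\Delta^{1+c}.$$

*Proof.* Put $r=\sqrt{2\ln(1/\Delta)}$ and $\rho=(1-1/\lambda_1)^{1/2}<1$. Fix $\tau>1$ and $\alpha$ with $\rho\tau<\alpha<1$. Call a quantity *negligible* if it is $O(\Delta^c)$ for some constant $c>0$. This property survives taking positive powers and multiplying by powers of $r$.

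**A lattice of nearly linear posteriors.** On $\Omega=\{|a|\le\alpha r+20d,\ |b|\le1\}$ we have $\gamma\ge\Delta^{\alpha^2+o(1)}$. By (S2), $\int_\Omega\omega^2dx$ is negligible. There is therefore a negligible $\eta$ for which the *bad set* $\{x\in\Omega:\omega(x)>\eta\}$ has negligible volume.

A union bound over $O(r^d)$ translates provides $a_0\in[0,1]^d$ and $|b_0|\le1$ such that no point $(a_0+n/2,b_0)$ with $n\in\mathbb Z^d$ is bad. Write $x_n=(a_0+n,b_0)$.

Apply Lemma S1(a), with $\sigma=I$, at every $x_n$ with $|n|\le\alpha r+10d$. In coordinates standardized at $x_n$, adjacent covariances differ negligibly, and all second differences of the means are negligible. Each such $n$ is joined to $0$ by a lattice path of $O(r)$ steps within the same ball.

Now use coordinates standardized at $x_0$. Multiplying the covariance comparisons along the path shows that $q_{x_n}$ has covariance $I$ up to a negligible error. Summing the second differences twice shows that its mean is $Wn$ up to a negligible error, where $W$ is the matrix obtained at $x_0$. In these coordinates, define

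$$q_a^0=\mathcal N\big(W(a-a_0),I\big).$$

**Extension from the lattice.** Consider points $x$ with $|a|\le\alpha r$ and $|b|\le1$. Call $x$ *regular* if neither $x$ nor any midpoint $(x+x_n)/2$ with $|n|\le\alpha r+10d$ is bad. The irregular points have negligible volume.

For regular $x$, let $n_0=\lfloor a-a_0\rfloor$ coordinatewise. By (S4), for $n=n_0+j$ with $j\in J$,

$$\big\langle\sqrt{q_x},\sqrt{\mathcal N(Wn,I)}\big\rangle=e^{-|W(a-a_0-n)|^2/8}+\text{negligible}.$$

The exponential is bounded below, so its logarithm agrees with that of the left side up to a negligible error. By (S6), both logarithms are quadratic polynomials in $j$. Their values on $J$ determine their coefficients. Comparing the quadratic and then the linear coefficients shows that the covariance and mean of $q_x$ differ negligibly from those of $q_a^0$.

**Identification of the prior.** The density $p^0=\int\gamma(a)q_a^0\,da$ is Gaussian. By the preceding step, the law of $z$ given $|b|\le1$ is within negligible total variation of $p^0$. By (S9), the same law is within $C\sqrt\Delta$ of the unconditional law of $z$. By (S2), that law is within $C\sqrt\Delta$ of $p$.

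In the original latent coordinates, (S6) and (S7) now show that $\|\ln p^0-\ln p\|$ is negligible. Uniformly for $|z|\le\tau r$, we therefore have $p^0(z)/p(z)\to1$, and the Mahalanobis distance of $z$ under $p^0$ is at most $\tau r+o(1)$.

**Coverage.** Under the Gaussian joint density $\gamma(a)q_a^0(z)$, the law of $a$ given $z$ is $\mathcal N(\bar a(z),\Lambda^{-1})$, because $I+W^\top W=\Lambda$. The affine function $\bar a$ has mean zero and covariance $I-\Lambda^{-1}\preceq\rho^2I$ under $p^0$. For $|z|\le\tau r$ this gives $|\bar a(z)|\le\rho\tau r+o(1)$. The unit ball about $\bar a(z)$ thus lies in $\{|a|\le\alpha r\}$.

For $a$ in this ball, the Mahalanobis distance of $z$ under $q_a^0$ is $O(r)$. Hence $q_x(z)\ge q_a^0(z)/2$ whenever $x$ is regular. The irregular points have negligible volume, so

$$\int_{|b|\le1}\gamma(x)q_x(z)\,dx\ge\frac{p^0(z)}2\int_{\substack{x\text{ regular}\\|a-\bar a(z)|\le1}}\mathcal N(a;\bar a(z),\Lambda^{-1})\gamma(b)\,dx\ge c\,p(z).$$

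Integrate this over $F\cap\{|z|\le\tau r\}$. The remaining prior mass is at most $p(|z|>\tau r)=\Delta^{\tau^2+o(1)}$, which proves the lemma. ∎

#### S4.2 Proof of inequality (10)

If $\Delta=0$, the claim follows from (9). Assume $0<\Delta\le e^{-y}$ with $y$ large. Put $F=\{z:|f(z)|\ge y\}$ and $w=Q(z\in F)$. By (S10) and (9), both $p(F)$ and $w$ are at most $C\Delta$. We will find a set that carries almost all of $w$ but has small mass under $M$.

**Prior mass.** Under $M$, the law of $b$ given $z$ is $\mathcal N(f(z),I)$. Hence $M(|b|\le1,\ z\in F)\le p(F)e^{-(y-1)^2/2}$. Applying (S5) with $t=(y-1)^2/2$ gives

$$Q(|b|\le1,\ z\in F)\le C\Delta/y^2. \tag{S11}$$

For the standard prior, Lemma S2 and $\Delta\le e^{-y}$ now give $p(F)\le C\Delta/y^2$. For either value of $\kappa$, therefore,

$$p(F)\le C\Delta\,y^{1-\kappa}. \tag{S12}$$

Partition $F$ into $2m$ sets $F_k$, on each of which one fixed coordinate of $f$ has a fixed sign and modulus at least $y/\sqrt m$. Define

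$$\theta_k(x)=q_x(F_k),\qquad N_k(x)=\int_{F_k}\psi_x^2\,dz.$$

**Posteriors that barely reach $F_k$.** Write $q=q_{a,b}$ and $q'=q_{a,b'}$, with $h$ as in Section S3.2. We claim that

$$\theta_k\mathbf 1\{\theta_k<1/y\}\le2q'(F)+Ch^2/\sqrt y.$$

If $h\ge y^{-1/4}$, this follows from $1/y\le h^2/\sqrt y$. Otherwise, standardize $q$. By (S6) and (S8), $\|\ln q-\ln q'\|\le Ch$. Markov's inequality for the fourth power of this polynomial gives $q(\{q>2q'\})\le Ch^4\le Ch^2/\sqrt y$, and the claim follows.

Multiply by $\mathbf 1\{|b'|\le1\}$ and take expectations. Using (S9) and (S11), we obtain

$$\mathbb E[\theta_k;\ \theta_k<1/y]\le C\Delta/\sqrt y. \tag{S13}$$

**A set of small mass under $M$.** Let

$$S=\bigcup_k\big\{(x,z):z\in F_k,\ \theta_k(x)\ge1/y,\ N_k(x)\le y\big\}.$$

Since $\mathbb EN_k=p(F_k)\le C\Delta$, we have $\mathbb P(N_k>y)\le C\Delta/y$. Together with (S13), this gives

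$$Q(S)\ge w-C\Delta/\sqrt y. \tag{S14}$$

Split the $k$th part of $S$ according to $N_k$. The portion with $N_k<y^{-4}$ has $M$-mass at most

$$y^{-4}\,\mathbb P(\theta_k\ge1/y)\le w/y^3\le C\Delta/y^3.$$

For the other portion, suppose that $f_1\ge y/\sqrt m$ on $F_k$; the other cases are symmetric. By (S1), increasing $b_1$ by $s>0$ multiplies $N_k$ by at least $e^{sy/\sqrt m}$. With the other coordinates of $x$ fixed, the condition $y^{-4}\le N_k\le y$ thus confines $b_1$ to an interval of length at most $5\sqrt m\,(\ln y)/y$.

Under $M$, given $z$ and those other coordinates, $b_1$ has density at most one. This portion therefore has $M$-mass at most $Cp(F_k)(\ln y)/y$. By (S12),

$$M(S)\le C\Delta\,y^{-\kappa}\ln y.$$

Apply (S5) with $t=\kappa\ln y-2\ln\ln y$. It gives $tQ(S)\le\Delta(1+C/\ln y)$. Combining this with (S14) proves (10) and completes T2. ∎

### S5 The gain and its dependence on extreme values

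**Proof of T1 and T3.** For $\varepsilon\le0$, inequality (6) gives $G=0$. Section S2 proved positivity for $\varepsilon>0$ and the lower bound on $G$, using diagonal covariances. It remains to bound the gain for arbitrary covariances.

Take a model that beats the linear solution. We may assume $f=\mathbb E[b\mid z]$. By (6),

$$\Delta<\varepsilon V/2\le\varepsilon m/2. \tag{S15}$$

Also $\Delta>0$, since otherwise (9) would give $V=0$. For $y\ge1$, inequality (9) gives $\mathbb E[|f|^2;|f|\le y]\le Cy^2\Delta$. With (S15), this proves (11).

Put $\ell=\ln(1/\Delta)$, which tends to infinity uniformly as $\varepsilon\downarrow0$. Choose $y=\sqrt\ell/\ln\ell$ and $u=2\ell+2\sqrt\ell$. Then $\Delta\le e^{-y}$, so (10) applies. Conditional Jensen's inequality gives

$$\mathbb E[|f|^2;|f|\ge y]\le\mathbb E[|b|^2;|f|\ge y]\le u\,Q(|f|\ge y)+\mathbb E[|b|^2;|b|^2>u].$$

The last term is at most $Cu^{m/2}e^{-u/2}=o(\Delta)$. Outputs below $y$ contribute at most $C\Delta\ell/(\ln\ell)^2$. Since $\ln y=\frac12\ln\ell-\ln\ln\ell$, we obtain

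$$V\le\frac4\kappa\,\frac{\Delta\,\ell}{\ln\ell}\Big(1+C\,\frac{\ln\ln\ell}{\ln\ell}\Big). \tag{S16}$$

Together, (S15) and (S16) imply $\ell\ge\frac{\kappa}{2\varepsilon}(\ln\ell-C\ln\ln\ell)$. In particular, $\ell\ge1/\varepsilon$ for small $\varepsilon$. The expression in parentheses is increasing for large $\ell$, so

$$\ell\ge\frac{\kappa}{2\varepsilon}\Big(\ln\frac1\varepsilon-C\ln\ln\frac1\varepsilon\Big).$$

By (S16), $V\le\ell e^{-\ell}$ for large $\ell$, and by (6) the gain is at most $\varepsilon V/2$. This proves the bound on $V$ in T3 and the upper bound in (7). ∎

**Proof of T4(a).** The constructions of Section S2 with $T=Y$ satisfy $|f|\le Y$. They beat the linear solution once $\varepsilon>2(\kappa\ln Y+\ln\ln Y+C)/Y^2$.

Conversely, let a model with $|f|\le Y$ beat the linear solution at some $\varepsilon\le6(\ln Y)/Y^2$. By T1, $\varepsilon>0$. Put $V'=1-\mathbb E(b-f)^2$. Identity (5) gives $\Delta<\varepsilon V'/2$.

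Replacing $f$ by the conditional mean gives a model that also beats the linear solution and has explained variance at least $V'$. By T3, $V'\le e^{-1/\varepsilon}\le e^{-Y}$ for large $Y$. Thus T2 applies to the original model with $y=Y/\ln Y$, and

$$\mathbb Ef^2\le Cy^2\Delta+Y^2Q(|f|\ge y)\le(1+o(1))\frac{Y^2\Delta}{\kappa\ln Y}.$$

For $H=t(b-f)f-t^2f^2/2$ with $t>0$, we have $\mathbb E_Me^H=1$, so $\mathbb E_QH\le\Delta$. Therefore

$$V'=\mathbb Ef^2+2\,\mathbb E[(b-f)f]\le(1+t)\,\mathbb Ef^2+2\Delta/t.$$

Taking $t=1/Y$ and using $\Delta<\varepsilon V'/2$ gives $\varepsilon\ge(2\kappa-o(1))(\ln Y)/Y^2$. Since $A_c=(1+\varepsilon)/2$, this proves (12). ∎

**Proof of T4(b).** Define $\psi_x^2$ by the last expression in (S1), and define $M$ as the data density times $\psi_x^2$. For uniform $b$ and real $t$,

$$\mathbb Ee^{tb}=\frac{\sinh(\sqrt3t)}{\sqrt3t}\le e^{t^2/2},$$

so $M$ has total mass at most one. With $\Delta=\mathbb E\ln(Q/M)$, identity (5) still holds. So does (S2), because

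$$\Delta\ge2-2\iint\sqrt{QM}\ge\iint(\sqrt Q-\sqrt M)^2.$$

The density of $(b+b')/2$ is at most twice that of $b$. The proof of (S9) therefore applies without further change.

Let $\bar q=\mathbb Eq_x$ and $f=\mathbb E[b\mid z]$. Since $\mathbb Eb=0$, we have $f\bar q=\mathbb E[b(q_{a,b}-q_{a,b'})]$ at almost every $z$. Cauchy–Schwarz and $b^2\le3$ give

$$f^2\bar q\le12\,\mathbb E\big(\sqrt{q_{a,b}}-\sqrt{q_{a,b'}}\big)^2.$$

Integrating gives $V\le12\,\mathbb Eh^2\le C\Delta$. By (5), no model beats the linear solution when $\varepsilon\le2/C$. ∎
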